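\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newcommand{\dyckkm}{Dyck-$(k,m)$\xspace}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{{\langle}_{#1}}
\newcommand{\cl}[1]{{\rangle}_{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{One shift register lets Simple RNNs and LSTMs generate\\ bounded hierarchical languages with optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-precision recurrent networks can generate \dyckkm, the language of balanced brackets with $k$ types and depth at most $m$, with an optimal $O(m\log k)$ hidden units.
\citet{hewitt} proved this using one stack mechanism for Simple RNNs, a much more intricate one for LSTMs, and a specially designed code for the brackets.
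We give a short proof with a single mechanism and an arbitrary code.
The choice between pushing and popping is both a sum of two threshold functions and a product of two threshold functions.
A Simple RNN stores the two summands, and an LSTM uses the two factors as its input and output gates.
This recovers the original bounds exactly, including the property that the LSTM uses only its gates.
It also reduces the LSTM from $3m\lceil\log k\rceil-m$ hidden units to $m\lceil\log(k+1)\rceil$.
\end{abstract}

\section{Introduction}

Dependencies in natural language can be long, but they are seldom deeply nested.
\citet{hewitt} modeled this with \dyckkm, in which brackets of $k$ types nest to depth at most $m$.
Their main result is that, for $k>1$, this language is generated at finite precision by a Simple RNN with $6m\lceil\log k\rceil-2m$ hidden units, and by an LSTM with half as many whose candidate cell has no recurrent weights.
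A counting argument shows that both sizes are optimal up to a constant factor.

\begin{figure}[t]
\centering
\begin{tabular}{cccc}
\toprule
Token & Simple RNN: sum of two halves & LSTM: input gate $\odot$ output gate & New stack\\
\midrule
$\op{3}$ & \texttt{11 10 01} $+$ \texttt{00 00 00} & \texttt{11 10 01} $\odot$ \texttt{11 11 11} & \texttt{11 10 01}\\
$\cl{2}$ & \texttt{00 00 00} $+$ \texttt{01 00 00} & \texttt{11 11 11} $\odot$ \texttt{01 00 00} & \texttt{01 00 00}\\
\bottomrule
\end{tabular}
\caption{\label{fig}Two continuations of $\op{1}\op{2}$ in Dyck-$(3,3)$. The current stack, in binary with the top first, is \texttt{10 01 00}. Each network has one component for pushing and one for popping. The component that is not needed is driven to the neutral element, $\zero$ for a sum and $\one$ for a product.}
\end{figure}

The proof is long, and the LSTM accounts for the largest part of it.
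That network keeps each bracket at a fixed address, so the top of the stack moves and three different gates have to find it.
Correctness is checked by cases at three levels: slot dynamics, gate values and weights.
A further case analysis treats the softmax.
All of this is done for one-hot codes and then transferred to logarithmic codes, one for each architecture, through two lists of validity conditions.

In this work we prove the same theorems from two observations.
First, an LSTM with a closed forget gate and a constant candidate simply multiplies its input and output gates.
This product can run the shift register that Hewitt et al.\ use for the Simple RNN, once the sign of their mask is reversed (Figure~\ref{fig}).
No gate has to locate anything, and the second stack mechanism is not needed.
Second, a token is allowed exactly when one particular slot of the register holds one particular bit string.
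Negative Hamming distances can therefore serve as the logits of all tokens, whatever the code.
Every allowed token gets logit exactly $0$, which removes the softmax cases along with the special codes and their validity conditions.

The complete proof of the upper bounds is in \S\ref{sec:rnn}--\ref{sec:dist} and relies on no earlier result.

\section{Related Work}

The setting and the theorems to be proved are those of \citet{hewitt}.
So is the recurrence of our Simple RNN, a shift register kept in two halves of which one is masked.
For that architecture our simplification lies in the code and the readout.
We also keep their counting argument for the lower bound.
The new construction here is the LSTM.

The closest later work is that of \citet{svete}, who extend the Simple RNN construction to a class of bounded pushdown automata.
They observe that plain binary codes suffice, with zero for an empty slot, and obtain the size $2m\lceil\log(k+1)\rceil$; the observation and that size are theirs.
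Their theorem is stated for Elman networks, with a remark that the ideas carry over to LSTMs, and has the existence of an affine readout as a hypothesis.
Copying their network into an LSTM unit for unit would not give the full LSTM theorem, since its size exceeds $3m\lceil\log k\rceil-m$ at $k=2$ and $k=4$.
Other constructions store the stack in the digits of a number, so that precision grows with depth \citep{korsky,bhattamishra}, or concern transformers \citep{yao} and state space models \citep{sarrof}.

Our tools are elementary.
Lemma~\ref{lem:select} writes the textbook sum-of-products and product-of-sums forms of a multiplexer with the threshold units of \citet{mp}.
Computing Hamming distances in an affine layer is the idea of the Hamming net \citep{lippmann}, and Hewitt et al.\ likewise score closing brackets by counting agreeing bits.
Closing the forget gate is a familiar way to make an LSTM imitate a Simple RNN.\footnote{For a recent instance, see \emph{Memory requirements and learning horizons in autoregressive neural quantum states}, arXiv:2612.36616.}
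In that device the other two gates stay open and the candidate does the computing.
We fix the candidate and compute with those two gates, in keeping with the view of \citet{levy} that gates are recurrent models in their own right.

\section{Preliminaries and definitions}

We use the model of \citet{hewitt}. The symbol $\log$ denotes the base-$2$ logarithm.

\subsection{Formal languages}

Let $\Sigma=\{\op{j},\cl{j}:1\le j\le k\}$, and let $\omega\notin\Sigma$ mark the end of a string.
We describe the well-nested strings of depth at most $m$ in the usual way, by their stack of unclosed brackets.

\begin{defn}[\dyckkm]\label{def:dyck}
Read a string from left to right, starting with an empty stack.
The token $\op{j}$ is \emph{legal} if the stack has fewer than $m$ elements, and it pushes $j$.
The token $\cl{j}$ is legal if $j$ is on top, and it pops $j$.
The token $\omega$ is legal if the stack is empty.
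\dyckkm consists of the strings in $\Sigma^*\omega$ whose tokens are all legal.
A string in $\Sigma^*$ whose tokens are all legal is a \emph{legal prefix}.
\end{defn}

\subsection{Recurrent neural networks}

A network receives an embedding $x_t$ of the token $w_t\in\Sigma$; we always choose the one-hot embedding.
It maintains a vector $h_t\in\mathbb{R}^d$ of $d$ \emph{hidden units} and draws the next token from the distribution
\[
\pi(\,\cdot\mid w_{1:t})=\operatorname{softmax}(Vh_t+b_v)\quad\text{on }\Sigma\cup\{\omega\}.
\]

\begin{defn}[Simple RNN]
Here $h_0=\zero$ and $h_t=\sigma(Wh_{t-1}+Ux_t+b)$, where $\sigma$ is the sigmoid.
\end{defn}

\begin{defn}[LSTM]
Here $h_0=c_0=\zero$ and, with $\odot$ the entrywise product,
\begin{align*}
f_t&=\sigma(W_fh_{t-1}+U_fx_t+b_f), & \tilde c_t&=\tanh(W_{\tilde c}h_{t-1}+U_{\tilde c}x_t+b_{\tilde c}),\\
i_t&=\sigma(W_ih_{t-1}+U_ix_t+b_i), & c_t&=f_t\odot c_{t-1}+i_t\odot\tilde c_t,\\
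o_t&=\sigma(W_oh_{t-1}+U_ox_t+b_o), & h_t&=o_t\odot\tanh(c_t).
\end{align*}
\end{defn}

\paragraph{Notes on finite precision.}
Units take values in a set $\mathbb{P}$ of $2^p$ rationals chosen by the construction, where $p$ is an absolute constant.
The nonlinearities saturate beyond some $\beta>0$: we have $\sigma(z)=\tanh(z)=1$ for $z>\beta$, while $\sigma(z)=0$ and $\tanh(z)=-1$ for $z<-\beta$.
We fix a rational $\kappa>\beta$ and write $\gamma>0$ for the stored value of $\tanh(1)$.
Appendix~\ref{app:precision} lists the values our networks use.

\subsection{Formal language generation}

\begin{defn}[generating a language]\label{def:gen}
The distribution $\pi$ \emph{generates} $\mathcal{L}$ if, for some $\epsilon>0$,
\[
\mathcal{L}=\{w_{1:T}\in\Sigma^*\omega:\ \pi(w_t\mid w_{1:t-1})\ge\epsilon\text{ for all }1\le t\le T\}.
\]
\end{defn}

\section{Formal results}

In both upper bounds, $n$ is the number of bits spent on one stack element.

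\begin{thm}\label{thm:rnn}
For all positive integers $k,m,n$ with $2^n>k$, some Simple RNN with $2mn$ hidden units generates \dyckkm.
\end{thm}

\begin{thm}\label{thm:lstm}
For all positive integers $k,m,n$ with $2^n>k$, some LSTM with $mn$ hidden units and $W_{\tilde c}=\zero$ generates \dyckkm.
\end{thm}

For $k>1$ we may take $n=3\lceil\log k\rceil-1$, which exceeds $\log k$.
This gives the main result of Hewitt et al., their Theorems 4 and 5.

\begin{cor}\label{cor}
For $k>1$ and $m\ge1$, \dyckkm is generated by a Simple RNN with $6m\lceil\log k\rceil-2m$ hidden units, and by an LSTM with $3m\lceil\log k\rceil-m$ hidden units and $W_{\tilde c}=\zero$.
\end{cor}

The choice $n=k$ gives the sizes $2mk$ and $mk$, and with them their Theorems 1--3.

\paragraph{Note on memory.}
The smallest choice is $n=\lceil\log(k+1)\rceil$.
For $k=100{,}000$ and $m=3$, the LSTM then has $51$ hidden units, where the earlier construction has $150$.

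\paragraph{Lower bound.}
For completeness, Appendix~\ref{app:lower} proves the matching bound.

\begin{thm}[\citealp{hewitt}]\label{thm:lower}
Suppose a generator has states $h_t\in\mathbb{P}^d$, where $h_0$ is fixed, $h_t$ is any function of $(h_{t-1},w_t)$, and $\pi(\,\cdot\mid w_{1:t})$ is any function of $h_t$.
If it generates \dyckkm, then $d\ge(m\log k)/p$.
\end{thm}

\section{Stack construction in Simple RNNs}\label{sec:rnn}

\subsection{A shift register}

Since $2^n>k$, we can choose distinct nonzero codewords $\psi_1,\dots,\psi_k\in\{0,1\}^n$.
We encode the stack $j_1,\dots,j_r$, listed from the top, as the vector $(\psi_{j_1},\dots,\psi_{j_r},\zero,\dots,\zero)$ of $m$ \emph{slots} with $n$ bits each.

Put $(a_t,e_t)=(1,\psi_j)$ if $w_t=\op{j}$, and $(a_t,e_t)=(0,\zero)$ if $w_t$ is a closing bracket. Let $\bar a_t=1-a_t$.
Define the \emph{register} $s_t=(s_t^1,\dots,s_t^m)\in\{0,1\}^{mn}$ by $s_0=\zero$ and
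\[
u_t=(e_t,s_{t-1}^1,\dots,s_{t-1}^{m-1}),\qquad
v_t=(s_{t-1}^2,\dots,s_{t-1}^m,\zero),\qquad
s_t=\begin{cases}u_t&\text{if }a_t=1,\\ v_t&\text{if }a_t=0.\end{cases}
\]
Thus $u_t$ is the result of a push and $v_t$ is the result of a pop.
A legal push drops only an empty slot, so $s_t$ encodes the stack after every legal prefix $w_{1:t}$.

For an integer $z$, let $H(z)=1$ if $z\ge1$ and $H(z)=0$ otherwise.
We apply $H$, and add scalars to vectors, entrywise.

\begin{lemma}[sum and product]\label{lem:select}
For every $t\ge1$,
\[
s_t\;=\;H(u_t-\bar a_t)+H(v_t-a_t)\;=\;H(u_t+\bar a_t)\odot H(v_t+a_t).
\]
\end{lemma}

\begin{proof}
A binary vector $y$ has $H(y-1)=\zero$, $H(y)=y$ and $H(y+1)=\one$.
So the two expressions are $u_t+\zero$ and $u_t\odot\one$ when $a_t=1$, and they are $\zero+v_t$ and $\one\odot v_t$ when $a_t=0$.
\end{proof}

Each network will maintain, for a fixed matrix $R$, the invariant
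\begin{equation}\label{eq:inv}
s_t=Rh_t,
\end{equation}
which holds at $t=0$ because both sides vanish.
Given \eqref{eq:inv} at time $t-1$, each of the four terms in Lemma~\ref{lem:select} is a sigmoid layer with fixed weights.
Indeed, the argument of $H$ has the form $Ms_{t-1}+Nx_t$ for fixed matrices $M$ and $N$, since shifts are linear and every function of $w_t$ is linear in the one-hot vector $x_t$.
Saturation gives $H(z)=\sigma(2\kappa z-\kappa)$ for integers $z$, and so
\begin{equation}\label{eq:layer}
H(Ms_{t-1}+Nx_t)=\sigma\bigl(2\kappa MR\,h_{t-1}+2\kappa N x_t-\kappa\one\bigr).
\end{equation}

\subsection{A Simple RNN stack in $2mn$ memory}

The Simple RNN stores the two summands.
Let $R=(\,I\ \ I\,)$ be the matrix that adds the two halves of a vector in $\mathbb{R}^{2mn}$.
Use \eqref{eq:layer} to choose $W,U,b$ so that, whenever \eqref{eq:inv} holds at time $t-1$,
\[
h_t=\bigl(H(u_t-\bar a_t),\ H(v_t-a_t)\bigr).
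\]
Then $Rh_t=s_t$ by Lemma~\ref{lem:select}, so \eqref{eq:inv} holds for all $t$ by induction.

\section{Stack construction in LSTMs}\label{sec:lstm}

The LSTM multiplies the two factors.
Let $d=mn$ and $R=I/\gamma$.
Set $W_f,U_f,W_{\tilde c},U_{\tilde c}$ to zero, and set $b_f=-\kappa\one$ and $b_{\tilde c}=\kappa\one$.
Then $f_t=\zero$ and $\tilde c_t=\one$ at every step, so $c_t=i_t$.
Use \eqref{eq:layer} to choose the weights of the other two gates so that, whenever \eqref{eq:inv} holds at time $t-1$,
\[
i_t=H(u_t+\bar a_t),\qquad o_t=H(v_t+a_t).
\]
Since $i_t$ is binary, $\tanh(i_t)=\gamma i_t$. Lemma~\ref{lem:select} now gives
\[
h_t=o_t\odot\tanh(i_t)=\gamma\,(i_t\odot o_t)=\gamma s_t,
\]
so again \eqref{eq:inv} holds for all $t$ by induction.

\section{Defining the generating distribution}\label{sec:dist}

It remains to choose $V$ and $b_v$, which we do for both networks at once.

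\begin{proof}[Proof of Theorems~\ref{thm:rnn} and~\ref{thm:lstm}]
For fixed $\psi\in\{0,1\}^n$, the Hamming distance
\[
D(y,\psi)=(\one-2\psi)^\top y+\one^\top\psi
\]
is an affine function of $y\in\{0,1\}^n$.
Let $\epsilon=1/(2k+1)$, and fix a rational $\lambda$ with $e^{-\lambda}\le\epsilon/2$.
By \eqref{eq:inv}, we can choose $V$ and $b_v$ so that the logits $Vh_t+b_v$ are
\[
\op{j}:\ -\lambda D(s_t^m,\zero),\qquad
\cl{j}:\ -\lambda D(s_t^1,\psi_j),\qquad
\omega:\ -\lambda D(s_t^1,\zero).
\]
The codewords are distinct and nonzero.
So after a legal prefix, these three distances vanish exactly when the stack is not full, has $j$ on top, and is empty, respectively.
By Definition~\ref{def:dyck}, legal tokens have logit $0$ and illegal tokens have logit at most $-\lambda$.

At least one of the $2k+1$ tokens is legal, namely $\omega$ or the bracket closing the top element.
The softmax denominator therefore lies between $1$ and $2k+1$.
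Hence each legal token has probability at least $\epsilon$, and each illegal token has probability at most $e^{-\lambda}\le\epsilon/2$.

Every token of a string in \dyckkm thus has probability at least $\epsilon$.
Any other string in $\Sigma^*\omega$ has a first illegal token, which follows a legal prefix and so has probability less than $\epsilon$.
This is the condition of Definition~\ref{def:gen}.\footnote{After any prefix, legal or not, $s_t$ is binary and $\omega$ has probability at least $\epsilon e^{-\lambda n}$. Generation therefore stops with probability one, and $\pi$ is a distribution on $\Sigma^*\omega$.}
\end{proof}

\section{Discussion and conclusion}

Simple RNNs and LSTMs can generate \dyckkm by running the same shift register.
The factor of two between the constructions has a direct explanation.
The Simple RNN can combine two thresholded vectors only at the next step, so it stores both, while the LSTM combines them within the step.
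Unlike the LSTM of Hewitt et al., ours carries nothing forward in its cell, and we make no claim about which mechanism training finds.

With the forget gate closed, the whole recurrent state of our LSTM is $h_t\in\{0,\gamma\}^{mn}$, one bit per unit.
By Theorem~\ref{thm:lower} with $p=1$, any generator with one-bit units needs at least $m\log k$ of them.
Ours uses $m\lceil\log(k+1)\rceil\le m\log k+m$, so among such generators it is optimal to within one unit per stack level.

\appendix

\section{Proving the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, following \citet{hewitt}]
Let $\epsilon$ be as in Definition~\ref{def:gen}, and suppose $2^{pd}<k^m$.
Then two different strings $w,w'$ of $m$ opening brackets lead to the same state.
Let $z$ consist of the $m$ brackets that close $w$, followed by $\omega$.
Each token of $w'$ has probability at least $\epsilon$, because $w'$ extends to a string of the language.
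Each token of $z$ has the same probability in $w'z$ as in $wz$, and this is also at least $\epsilon$.
So $w'z$ is generated although it is not well nested, a contradiction.
\end{proof}

\section{Accounting of finite precision}\label{app:precision}

For every $k,m,n$ and every input, the hidden units, gates and cells take values in $\{0,1,\gamma\}$.
The pre-activations of the sigmoids and of the candidate lie in $\{\pm\kappa,\pm3\kappa\}$.
The weights and biases of the recurrences lie in $\{0,\pm\kappa,\pm2\kappa,2\kappa/\gamma\}$, and the entries of $V$ lie in $\{0,\pm\lambda,\pm\lambda/\gamma\}$.

The entries of $b_v$ are $0$ and the numbers $-\lambda\one^\top\psi_j$.
They take just two values if all codewords have the same number of ones, and this can be arranged at each of the sizes stated by Hewitt et al.
For $n=k$, use one-hot codewords.
For $k>1$ and $n\ge2\lceil\log k\rceil$, which covers Corollary~\ref{cor}, let $\psi_j$ be the $\lceil\log k\rceil$-bit expansion of $j-1$, followed by its complement and then by zeros.
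The parameters, like the units, then come from a set of constant size.
As in the accounting of Hewitt et al., some values in this set depend on $k$, but the bound on their number does not.

Finally, the logits and probabilities may also be rounded to a set of constant size.
Any monotone rounding that fixes $0$, $-\lambda$, $\epsilon/2$ and $\epsilon$ preserves the bounds for legal and illegal tokens in \S\ref{sec:dist}.

\end{document}
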